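# Cube-root asymptotics for the optimal stopping of large piecewise deterministic populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal stopping, at one common time, of the total reward of $n$ independent copies of a piecewise deterministic Markov process. We assume that the number of jumps and the total variation of the reward are square integrable. We also assume that the mean reward has a unique, interior, nondegenerate maximum at a regular time; almost every time is regular. When enough jumps are allowed to pass this time, we prove that the value exceeds the maximal mean total reward by $Cn^{1/3}+o(n^{1/3})$. The constant $C\geq0$ is explicit, and only predictable jumps contribute to it. We then construct asymptotically optimal stopping times that measure the population once. Finally, in a cell division model, we exhibit rewards for which the values of the population and of its tagged lineages differ by a positive multiple of $n^{1/3}$.

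## 1 Introduction

A piecewise deterministic Markov process (PDMP) follows a flow between random jumps [6]. Gugerli [12] solved the optimal stopping problem for such processes by dynamic programming, and a numerical method is given in [7]. Cloez, de Saporta and Joubaud [3] extended the dynamic programming to measure-valued PDMPs stopped no later than their $N$-th jump. This allows one to stop a whole branching population at once. Stopping each branch separately is a different problem, studied in [15, 17].

The recursion of [3] is hard to compute, so one would like to replace the population by tagged lineages through a many-to-one formula. A numerical example with one ancestor and one jump is given in [3] to show that this changes the value. We ask how large the error is, and how much the exact recursion can gain over much simpler rules.

We answer these questions for populations made of $n$ independent families. Suppose that the number of jumps of a family and the total variation of its reward are square integrable. Suppose also that the mean reward $m$ has a unique interior maximum at $\theta$, with $m(t)-m(\theta)\sim-a(t-\theta)^2$, and that $\theta$ is regular in the sense of Section 2.3. If $N$ is large enough for the population to pass $\theta$, we prove that the value is

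$$n\,m(\theta)+c_0\,\sigma^{4/3}a^{-1/3}\,n^{1/3}+o(n^{1/3}),\qquad c_0=0.7906\ldots$$

Here $\sigma^2$ is the rate at which the squared *predictable* jumps of the reward accumulate at time $\theta$. Such jumps occur when the flow crosses a discontinuity of the reward or hits the boundary of the state space. We also describe the critical range of $N$ and the limit law of nearly optimal stopping times.

The first term is the mean-field approximation. It is justified in related control models in [10, 18], typically with an error bound of order $n^{-1/2}$ per individual. Corrections of order $n^{1/3}$ are classical for the *maximum* of a process whose mean has a peak; see Daniels [4], Barbour [1], Daniels and Skyrme [5], and [11, 14]. They are the closest results to ours, and we borrow the localization method of Kim and Pollard [16]. However, a stopping time cannot in general attain a maximum, and it gains nothing from martingale fluctuations. The new point is that, for a PDMP, the remaining fluctuations near $\theta$ can be forecast from the current state. We know of no earlier expansion of this kind for a stopping value.

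We apply the result to the cell division model of [3], with independent initial sizes having a density and a piecewise smooth reward whose mean has a peak as above. The many-to-one formula suggests two substitutes for the population problem: choosing the time from the initial sizes, and stopping one tagged cell per ancestor. We compute the second-order term of all three values. For suitable rewards with one discontinuity, the first substitute is too small and the second too large, each by a positive multiple of $n^{1/3}$. For continuous piecewise smooth rewards, both errors converge to explicit constants.

Section 2 describes the processes and shows that almost every time is regular. Section 3 treats the stopping problem, and Section 4 contains the comparison with tagged cells.

## 2 Rewards of PDMPs

We first separate the predictable part of the reward from its martingale part. We then define regular times and present the cell division model.

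### 2.1 Notation

Fix a deterministic horizon $H>0$. Let $U$ be a càdlàg function of finite variation on $[0,H]$ and let $I=(u,v]$. We write $U(I)=U_v-U_u$, denote by $W_U(I)$ the total variation of $U$ on $I$, and set

$$Q_U(I)=\sum_{s\in I}(\Delta U_s)^2,\qquad R_U(I)=W_U(I)^2-Q_U(I).$$

The diagonal of $I\times I$ has mass $Q_U(I)$ under both $dU\otimes dU$ and $|dU|\otimes|dU|$. Hence $R_U(I)$ is nondecreasing in $I$, and

$$|U(I)^2-Q_U(I)|\leq R_U(I).\tag{2.1}$$

We denote by $B$ a two-sided standard Brownian motion. By [14, (1.7) and (2.5)],

$$c_0:=\mathbb E\max_{s\in\mathbb R}\big(B(s)-s^2\big)=2^{-1/3}\times0.99619\ldots=0.7906\ldots$$

The letters $c$ and $C$ denote positive constants that do not depend on $n$.

### 2.2 The process and its compensated reward

Let $X$ be a PDMP, finite-dimensional [6] or measure-valued [3], with an arbitrary initial law. It has flow $\Phi$, jump intensity $\lambda$ and exit time $t^*$, and we put $\Lambda(x,v)=\int_0^v\lambda(\Phi(x,s))\,ds$. Let $(\mathcal F_t)$ be its natural filtration, with the usual augmentation, and let $J_t$ be its number of jumps in $[0,t]$. The reward is $Y_t=g(t,X_t)$ for a measurable function $g$, and $m(t)=\mathbb EY_t$.

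**Assumption 2.1.** The paths of $Y$ are càdlàg with finite variation on $[0,H]$. The variables $Y_0$, $W_Y((0,H])$ and $J_H$ are square integrable.

Let $A$ be the compensator of $Y-Y_0$. It is the predictable process of finite variation with $A_0=0$ for which $Y-A$ is a martingale. Compensation at most doubles the $L^2$ norm of the total variation [8, Chapter VI], so $W_A((0,H])$ is square integrable. The process $A$ jumps only at predictable times $S$, where $\Delta A_S=\mathbb E[\Delta Y_S\mid\mathcal F_{S-}]$.

Fix $u\in[0,H)$ and let $\rho$ be the first jump time of $X$ after $u$. We use two standard properties.

* **(P1)** One has $\rho\leq u+t^*(X_u)$. For every finite $\mathcal F_u$-measurable $v\in[0,t^*(X_u)]$, one has $\mathbb P(\rho\geq u+v\mid\mathcal F_u)=e^{-\Lambda(X_u,v)}$.
* **(P2)** There is an $\mathcal F_u\otimes\mathcal B([u,H])$-measurable process $\widehat A$ such that, almost surely, $A_s=\widehat A_s$ for all $s\in[u,\rho\wedge H]$.

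The first is the Markov property. The second holds for every predictable process in the filtration of a marked point process [13, Lemma III.1.29]. It is the counterpart of the description of stopping times in [3, Theorem 2.1].

Finally, let $L_t=J_t+\int_0^t\lambda(X_s)\,ds$. This is almost surely finite, because by construction the integral is finite between any two consecutive jumps.

### 2.3 Regular times

For $\theta\in(0,H)$, write $I_\delta=(\theta-\delta,\theta+\delta]$. We call $\theta$ *regular for a process $U$, with rate $\sigma_U^2$*, if the following hold as $\delta\downarrow0$.

* **(R1)** Both $\mathbb EQ_U((\theta-\delta,\theta])$ and $\mathbb EQ_U((\theta,\theta+\delta])$ equal $\sigma_U^2\delta+o(\delta)$.
* **(R2)** $\mathbb ER_U(I_\delta)=o(\delta)$.
* **(R3)** $\mathbb E[W_U(I_\delta)^2;\,W_U(I_\delta)>\delta^{-1/2}]=o(\delta)$.

We call $\theta$ simply *regular* if it is regular for $A$ and, in addition,

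* **(R4)** for every $\varepsilon\in(0,1]$, $\ \mathbb E\sum_{s\in I_\delta}(\Delta A_s)^2\,\mathbf 1\{L_{s-}-L_{\theta-\delta}\geq\varepsilon\}=o(\delta)$.

We then write $\sigma=\sigma_A$.

**Lemma 2.1.** *Under Assumption 2.1, Lebesgue almost every $\theta\in(0,H)$ is regular, and is regular for $Y$.*

*Proof.* Let $U$ be $A$ or $Y$. Condition (R1) holds wherever the monotone function $t\mapsto\mathbb EQ_U((0,t])$ is differentiable.

For the other conditions, we claim that any finite measure $\mu$ on $(0,H]\times(0,\infty]$ satisfies

$$\mu\big(I_\delta\times(0,2\delta]\big)=o(\delta)\quad\text{for almost every }\theta.\tag{2.2}$$

Let $\mu'_k$ be the almost everywhere derivative of $t\mapsto\mu((0,t]\times(0,1/k])$. The upper limit of $\mu(I_\delta\times(0,2\delta])/(2\delta)$ is at most $\inf_k\mu_k'(\theta)$. Moreover $\int\mu_k'\leq\mu((0,H]\times(0,1/k])\to0$. This proves (2.2).

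For (R2), take for $\mu$ the expected image of $\mathbf 1_{s\neq s'}|dU_s||dU_{s'}|$ under $(s,s')\mapsto(s,|s-s'|)$.

For (R3) and (R4), take $\mu=\mathbb E\sum_s(\Delta U_s)^2\delta_{(s,\ell_s)}$ with suitable $\ell_s>0$. The choice $\ell_s=W_U((0,H])^{-2}$, together with (R2), gives (R3). For (R4), take $U=A$ and

$$\ell_s=\inf\{v>0:L_{s-}-L_{(s-v)\vee0}\geq\varepsilon\}.$$

This is positive because $L_{s-v}\to L_{s-}$ as $v\downarrow0$. It is at most $2\delta$ for every $s$ counted in (R4). By monotonicity, it suffices to consider rational $\varepsilon$. $\square$

### 2.4 Toy example

In the model of [3, 9], a cell of size $x$ grows at speed $rx$ and splits into two halves at rate $x^\alpha$, where $r,\alpha>0$. A family descends from one ancestor. Its size $\xi$ has a bounded density $p$ vanishing outside an interval $[x_-,x_+]\subset(0,\infty)$. The family is a PDMP with values in point measures, and its reward is

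$$Y^{\rm pop}_t=e^{-rt}\sum_{\text{cells alive at }t}f(x),\qquad f(x)=x\varphi(x),$$

where $x$ is the size of the cell. We assume that $\varphi$ is bounded and right-continuous, and that it is $C^1$ with bounded derivative outside a finite set. We write $\Delta\varphi(x)=\varphi(x)-\varphi(x-)$. The reward $f(x)=x\wedge\gamma$ used in [3] is of this form.

## 3 Optimal stopping problem

Let $X^1,\dots,X^n$ be independent copies of $X$, and let $T_N=\inf\{t:\sum_iJ^i_t\geq N\}$. Denote by $\mathcal M_N$ the set of stopping times of their joint filtration that are bounded by $T_N\wedge H$. The value is

$$\mathbb V_n=\sup_{\tau\in\mathcal M_N}\mathbb E\sum_{i=1}^nY^i_\tau,$$

where $N$ depends on $n$. We call $\tau\in\mathcal M_N$ *$\varepsilon$-optimal* if its expected reward is at least $\mathbb V_n-\varepsilon$.

We say that $m$ has a *peak at $\theta\in(0,H)$ with curvature $a>0$* if

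$$m(t)=m(\theta)-a(t-\theta)^2+o((t-\theta)^2)\quad\text{as }t\to\theta,$$

and $\sup_{|t-\theta|\geq\eta}m(t)<m(\theta)$ for every $\eta>0$.

**Assumption 3.1.** The function $m$ has a peak with curvature $a$ at a regular time $\theta$.

**Assumption 3.2.** With $j(t)=\mathbb EJ_t$, one of the following holds.

1. $\liminf N/n>j(\theta)$. We then set $b=+\infty$.
2. The derivative $j'(\theta)$ exists and is positive, and $N=nj(\theta)+b\,j'(\theta)n^{2/3}+o(n^{2/3})$ for some $b\in\mathbb R$.

Assumptions 2.1, 3.1 and 3.2 are in force throughout this section. We first rescale the reward near $\theta$, then define the stopping times, and finally expand the value.

### 3.1 The rescaled reward

We begin with a standard maximal inequality, in the spirit of [19].

**Lemma 3.1.** *Let $U^1,\dots,U^n$ be independent copies of a càdlàg process $U$ of finite variation. Let $I=(u,v]$ and $q\in\{2,4\}$, and suppose that $W_U(I)\in L^q$. Then, for a universal constant $C$,*

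$$\mathbb E\sup_{t\in I}\Big|\sum_i\big(U^i((u,t])-\mathbb EU((u,t])\big)\Big|^q\leq C\,\mathbb E\Big(\sum_iW_{U^i}(I)^2\Big)^{q/2}.$$

*Proof.* By the Jordan decomposition, we may assume that $U$ is nondecreasing with $U_u=0$. By symmetrization [20, Lemma 2.3.1], it suffices to bound $\sup_t|\sum_ie_iU^i_t|$, where the $e_i$ are independent random signs.

Condition on the paths, and put $\psi(t)=\sum_iU^i_vU^i_t$ and $D^2=\psi(v)$. For $s\leq t$,

$$\sum_i(U^i_t-U^i_s)^2\leq\psi(t)-\psi(s).$$

The curve $t\mapsto(U^i_t)_i$ is therefore covered by at most $1+D^2/\varepsilon^2$ sets of Euclidean diameter at most $\varepsilon$. Sub-Gaussian chaining [20, Corollary 2.2.5] bounds the conditional $L^q$ norm of the supremum by

$$C\int_0^D\sqrt{\log(2+D^2/\varepsilon^2)}\,d\varepsilon\leq CD.\qquad\square$$

For $s$ such that $\theta+sn^{-1/3}\in[0,H]$, define

$$G_n(s)=n^{-1/3}\sum_i\big(A^i_{\theta+sn^{-1/3}}-A^i_\theta\big),\qquad Z_n(s)=G_n(s)-\mathbb EG_n(s).$$

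By independence, each $Y^i-A^i$ is a martingale in the joint filtration. Optional stopping gives, for $\tau\in\mathcal M_N$,

$$\mathbb E\sum_iY^i_\tau=nm(\theta)+n^{1/3}\,\mathbb EG_n\big(n^{1/3}(\tau-\theta)\big).\tag{3.1}$$

Since $\mathbb EG_n(s)=n^{2/3}(m(\theta+sn^{-1/3})-m(\theta))$, the peak assumption gives

$$-Cs^2\leq\mathbb EG_n(s)\leq-cs^2,\tag{3.2}$$

and $\mathbb EG_n(s)\to-as^2$ locally uniformly. For $z\in(-\infty,+\infty]$, set

$$G(s)=\sigma B(s)-as^2,\qquad M_n(z)=\sup_{s\leq z}G_n(s),\qquad\Psi(z)=\mathbb E\max_{s\leq z}G(s).$$

By dominated convergence, $\Psi$ is continuous on $(-\infty,+\infty]$. Brownian scaling gives $\Psi(+\infty)=c_0\sigma^{4/3}a^{-1/3}$.

**Lemma 3.2.**

1. *There are variables $\Xi_n$, bounded in $L^2$, such that $|Z_n(s)|\leq\Xi_n(1+|s|)^{2/3}$ for all $s$.*
2. *The process $G_n$ converges in law to $G$, uniformly on compact sets.*
3. *For each $z$, the variables $M_n(z)$ are uniformly integrable for large $n$, and $\mathbb EM_n(z)\to\Psi(z)$.*

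*Proof.* 1. By (R1), (R2) and square integrability, $\mathbb EW_A(I_\delta\cap(0,H])^2\leq C\delta$ for all $\delta>0$. Lemma 3.1 then gives $\mathbb E\sup_{|s|\leq K}Z_n(s)^2\leq CK$. Take

$$\Xi_n^2=C\sum_{k\geq0}2^{-4k/3}\sup_{|s|\leq2^k}Z_n(s)^2.$$

2. Fix $K$ and put $\delta=Kn^{-1/3}$. Let $I\subset I_\delta$ correspond to a fixed interval of length $\eta$ in the variable $s$. By (2.1), (R1) and (R2), both $\mathbb EA(I)^2$ and $\mathbb EW_A(I)^2$ equal $\sigma^2\eta n^{-1/3}+o(n^{-1/3})$. Also $\mathbb EA(I)=O(n^{-2/3})$ by (3.2). Hence the covariance of $Z_n$ converges to that of $\sigma B$.

Let $\widetilde Z_n$ be defined like $Z_n$, with $A^i$ replaced by $A^i\mathbf 1\{W_{A^i}(I_\delta)\leq\delta^{-1/2}\}$. By Lemma 3.1 and (R3),

$$\mathbb E\sup_{|s|\leq K}|Z_n(s)-\widetilde Z_n(s)|^2\to0.$$

The summands of $\widetilde Z_n$ are bounded by $2n^{-1/3}\delta^{-1/2}\to0$. Lindeberg's theorem gives convergence of the finite-dimensional laws.

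By Lemma 3.1 with $q=4$, the oscillation of $\widetilde Z_n$ on an interval of length $\eta$ has fourth moment at most

$$Cn^{-4/3}\Big(n^2\big(\mathbb EW_A(I)^2\big)^2+n\delta^{-1}\,\mathbb EW_A(I)^2\Big)=C\sigma^4\eta^2+o(1).$$

Summing over a partition of $[-K,K]$ into $2K/\eta$ such intervals and letting $\eta\to0$ proves asymptotic equicontinuity.

3. Part 1 and (3.2) give

$$G_n(s)\leq\Xi_n(1+|s|)^{2/3}-cs^2.\tag{3.3}$$

Thus $\sup_{|s|>K}G_n(s)\to-\infty$ in probability as $K\to\infty$, uniformly in $n$. With part 2, this shows that $M_n(z)$ converges in law to $\max_{s\leq z}G(s)$. Moreover,

$$G_n(z\wedge0)\leq M_n(z)\leq C(1+\Xi_n^{3/2}),$$

so $M_n(z)$ is bounded in $L^{4/3}$. $\square$

We next rescale the random horizon by setting $\beta_n=n^{1/3}(T_N\wedge H-\theta)$.

**Lemma 3.3.** *One has $\beta_n\to b$ in probability. For every real $b'<b$, one has $\mathbb E[1+\beta_n^2;\,\beta_n\leq b']\to0$.*

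*Proof.* For large $n$ and all $s\in[-\theta n^{1/3},b']$,

$$N-nj(\theta+sn^{-1/3})\geq cn^{2/3}(1+|s|).$$

In case 1 of Assumption 3.2, the left side is at least $cn$, because $j$ is nondecreasing and right-continuous. In case 2, it equals $j'(\theta)n^{2/3}(b-s+o(1))$ uniformly for bounded $s$. For large negative $s$, use the bound $j(\theta)-j(t)\geq c(\theta-t)$ on $[0,\theta]$.

The variance of $\sum_iJ^i_t$ is at most $Cn$. Chebyshev's inequality therefore gives

$$\mathbb P(\beta_n\leq s)\leq Cn^{-1/3}(1+|s|)^{-2}.$$

Since $\beta_n\geq-\theta n^{1/3}$, integration gives $\mathbb E[1+\beta_n^2;\,\beta_n\leq b']=O(n^{-1/3}\log n)$. In case 2, Chebyshev's inequality also gives $\mathbb P(\beta_n>s)\to0$ for $s>b$. $\square$

### 3.2 Family of stopping times

The variance of $A(I_\delta)$ is $2\sigma^2\delta+o(\delta)$. The next lemma shows that almost all of this randomness is already known at time $\theta-\delta$. This is where the piecewise deterministic structure is used.

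**Lemma 3.4.** *As $\delta\downarrow0$,*

$$\sup_{t\in I_\delta}\mathbb E\big[\operatorname{Var}(A_t\mid\mathcal F_{\theta-\delta})\big]=o(\delta).$$

*Proof.* Put $u=\theta-\delta$, and fix $t\in I_\delta$ and $\varepsilon\in(0,1]$. Let $\rho$ and $\widehat A$ be as in Section 2.2. Define the $\mathcal F_u$-measurable time

$$\kappa=u+\sup\{v\leq(t-u)\wedge t^*(X_u):\Lambda(X_u,v)\leq\varepsilon\}.$$

By monotone convergence, $\Lambda(X_u,\kappa-u)\leq\varepsilon$. We forecast $A_t$ by the $\mathcal F_u$-measurable variable $\widehat A_\kappa$. By (P2),

$$A_t-\widehat A_\kappa=(A_t-A_{\rho\wedge\kappa})+(\widehat A_{\rho\wedge\kappa}-\widehat A_\kappa).\tag{3.4}$$

To bound the first term, let $s\in(\rho\wedge\kappa,t]$. If $\rho<s$, then $L_{s-}-L_u\geq1$. Otherwise $\kappa<s\leq t\wedge(u+t^*(X_u))$, and $X$ follows the flow on $[u,s)$. In that case $L_{s-}-L_u=\Lambda(X_u,s-u)>\varepsilon$. Hence, by (2.1),

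$$(A_t-A_{\rho\wedge\kappa})^2\leq R_A(I_\delta)+\sum_{s\in I_\delta}(\Delta A_s)^2\,\mathbf 1\{L_{s-}-L_u\geq\varepsilon\}.$$

The right side does not depend on $t$. Its expectation is $o(\delta)$ by (R2) and (R4).

The second term of (3.4) is at most $w\mathbf 1_{\rho<\kappa}$ in absolute value, where

$$w=\sup_{s\in[u,\kappa]}|\widehat A_s-\widehat A_\kappa|.$$

The variable $w$ is $\mathcal F_u$-measurable, since $\mathcal F_u$ is complete. On $\{\rho\geq\kappa\}$ it is at most $W_A(I_\delta)$. By (P1), $\mathbb P(\rho\geq\kappa\mid\mathcal F_u)\geq e^{-\varepsilon}$. Therefore

$$\mathbb E[w^2;\rho<\kappa]\leq(e^\varepsilon-1)\,\mathbb E[w^2;\rho\geq\kappa]\leq(e^\varepsilon-1)\,C\delta.$$

Thus $\mathbb E(A_t-\widehat A_\kappa)^2\leq C\varepsilon\delta+o(\delta)$ uniformly in $t$, and $\varepsilon$ is arbitrary. $\square$

For an integer $K\geq1$ with $-K<b$, and for large $n$, define

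$$u=\theta-Kn^{-1/3},\qquad D_K=\{s\in2^{-K}\mathbb Z:\ |s|\leq K,\ s<b\}.$$

Let $\hat s$ be the smallest maximizer on $D_K$ of the forecast

$$s\mapsto\sum_i\mathbb E\big[Y^i_{\theta+sn^{-1/3}}\mid X^i_u\big],$$

and set

$$\tau_{n,K}=(\theta+\hat sn^{-1/3})\wedge T_N\in\mathcal M_N.$$

This rule measures the population once, at time $u$, and sets an alarm. Later jumps matter only through the constraint $T_N$.

### 3.3 Expansion of the value function

**Theorem 3.1.** *Under Assumptions 2.1, 3.1 and 3.2, the following hold as $n\to\infty$.*

1. *The value satisfies*
$$\mathbb V_n=nm(\theta)+n^{1/3}\,\mathbb E\max_{s\leq b}\big(\sigma B(s)-as^2\big)+o(n^{1/3}).$$
*When $b=+\infty$, the coefficient of $n^{1/3}$ is $c_0\sigma^{4/3}a^{-1/3}$.*
2. *For every $\varepsilon>0$, there is $K$ such that $\tau_{n,K}$ is $\varepsilon n^{1/3}$-optimal for all large $n$.*
3. *If $b=+\infty$ and $\sigma>0$, every sequence $(\tau_n)$ of $o(n^{1/3})$-optimal stopping times satisfies*
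$$n^{1/3}(\tau_n-\theta)\ \Longrightarrow\ (\sigma/a)^{2/3}\operatorname*{argmax}_{s\in\mathbb R}\big(B(s)-s^2\big).$$
*The argmax has Chernoff's distribution [2].*

*Proof.* We begin with the upper bound. Let $\tau\in\mathcal M_N$ and $s_\tau=n^{1/3}(\tau-\theta)$, so that $s_\tau\leq\beta_n$. If $b=+\infty$, we use $G_n(s_\tau)\leq M_n(+\infty)$. If $b$ is finite, we use, for $z>b$,

$$G_n(s_\tau)\leq M_n(z)+\big(M_n(+\infty)-M_n(z)\big)\mathbf 1_{\beta_n>z}.$$

The last term tends to $0$ in $L^1$ by Lemmas 3.2 and 3.3. By (3.1) and the continuity of $\Psi$, in both cases

$$\limsup_n\ n^{-1/3}\big(\mathbb V_n-nm(\theta)\big)\leq\Psi(b).$$

For the lower bound, fix $K$. Let $\widehat G_n(s)$ be the conditional expectation of $G_n(s)$ given $\bigvee_i\mathcal F^i_u$. Since $Y-A$ is a martingale and $X$ is Markov, the forecast defining $\hat s$ differs from $n^{1/3}\widehat G_n(s)$ by a term independent of $s$. Hence

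$$\mathbb EG_n(\hat s)=\mathbb E\max_{D_K}\widehat G_n\geq\mathbb E\max_{D_K}G_n-\sum_{s\in D_K}\|G_n(s)-\widehat G_n(s)\|_2.\tag{3.5}$$

By independence and Lemma 3.4,

$$\|G_n(s)-\widehat G_n(s)\|_2^2=n^{1/3}\,\mathbb E\operatorname{Var}\big(A_{\theta+sn^{-1/3}}-A_\theta\mid\mathcal F_u\big)\to0.$$

By Lemma 3.2, the right side of (3.5) converges to $\mathbb E\max_{D_K}G$.

It remains to account for $T_N$. The rescaled version of $\tau_{n,K}$ is $\hat s\wedge\beta_n$. With $b'=\max D_K<b$, Lemma 3.2 and (3.2) give

$$|G_n(\hat s)-G_n(\hat s\wedge\beta_n)|\leq C_K\big(1+\beta_n^2+\Xi_n(1+|\beta_n|)\big)\mathbf 1_{\beta_n\leq b'}.$$

The expectation of the right side tends to $0$ by Lemma 3.3 and the Cauchy–Schwarz inequality. By (3.1), the expected reward of $\tau_{n,K}$ is therefore at least

$$nm(\theta)+n^{1/3}\Big(\mathbb E\max_{D_K}G-o(1)\Big).$$

As $K\to\infty$, the quantity $\mathbb E\max_{D_K}G$ increases to $\Psi(b)$. This proves parts 1 and 2.

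For part 3, put $s_n=n^{1/3}(\tau_n-\theta)$. The nonnegative variable $M_n(+\infty)-G_n(s_n)$ has expectation tending to $0$, by (3.1), part 1 and Lemma 3.2. Since $M_n(+\infty)\geq0$, inequality (3.3) shows that $(s_n)$ is tight. The process $G$ almost surely has a unique maximizer [16, Lemma 2.6]. Near-maximizers that are tight converge in law to the unique maximizer of the limit [20, Theorem 3.2.2]. Brownian scaling finishes the proof. $\square$

The proof of Lemma 3.2 applies equally to $Y$ when $\theta$ is regular for $Y$. It then gives the classical type of expansion

$$\mathbb E\sup_{t\leq H}\sum_iY^i_t=nm(\theta)+c_0\sigma_Y^{4/3}a^{-1/3}n^{1/3}+o(n^{1/3}).$$

Thus all jumps contribute to the expected maximum, while only the predictable ones contribute to the stopping value.

Assumption 3.1 is generic in the following sense. Suppose that $m$ is $C^2$, and subtract a waiting cost $\zeta t$ from the reward. This preserves regular times. The maximizer of $m(t)-\zeta t$ is unique for all but countably many $\zeta$, and it solves $m'(\theta)=\zeta$ if it is interior. The Lipschitz map $m'$ sends the irregular times to a null set. By Sard's theorem, it also sends the zeros of $m''$ to a null set. So for almost every $\zeta$, either the maximum is at an endpoint or Assumption 3.1 holds.

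## 4 Comparison between the tagged cells and the population

We return to the model of Section 2.4. We describe the population and its two substitutes by a single formula, then compare their values.

### 4.1 Tagged cells and the many-to-one formula

The tagged cell of a family follows one of the two daughters at each division, chosen by a fair coin. Let $\chi_t$ be its size and $\Gamma_t$ its generation. Let $\nu_k(t)$ be the number of cells of generation $k$ alive at time $t$. All these cells have size $2^{-k}\xi e^{rt}$. Define

$$\pi_k^{\rm tag}(t)=\mathbf 1_{\Gamma_t=k},\qquad\pi_k^{\rm pop}(t)=2^{-k}\nu_k(t),\qquad\pi_k^{\rm det}(t)=\mathbb E[\pi^{\rm pop}_k(t)\mid\xi].$$

For $\bullet\in\{{\rm tag},{\rm pop},{\rm det}\}$, set

$$Y^\bullet_t=\xi\sum_{k\geq0}\pi_k^\bullet(t)\,\varphi(2^{-k}\xi e^{rt}).$$

This agrees with the earlier definition of $Y^{\rm pop}$, and $Y_t^{\rm tag}=\xi f(\chi_t)/\chi_t$. The many-to-one formula says that $\pi^{\rm pop}_k(t)$ is the conditional expectation of $\pi_k^{\rm tag}(t)$ given the family. In particular, the three rewards have the same mean $m$.

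Each is the reward of a PDMP: the pair $(\xi,\chi_t)$, the family, and the constant process $\xi$, respectively. We denote the corresponding values by $\mathbb V_n^\bullet$. Thus $\mathbb V_n^{\rm det}$ corresponds to choosing a time from the initial sizes alone.

The value $\mathbb V_n^{\rm pop}$ corresponds to the problem of [3], with horizon $T_N\wedge H$ and initial state $\sum_i\delta_{\xi_i}$. Labelling the families does not affect our expansions. Indeed, by the branching property, the forecast defining $\tau_{n,K}$ is a sum over the cells alive at time $u$.

The numerical example in the arXiv version of [3] compares $Y^{\rm pop}$ with the unweighted reward $f(\chi_t)$. With the weight $\xi/\chi_t$ prescribed by the many-to-one formula, $Y^{\rm pop}$ and $Y^{\rm tag}$ agree pathwise up to and including the first division. The weighted values therefore coincide when $n=N=1$. The differences found below are between the weighted values.

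We now compute the compensators. Let $\mathcal Y$ be the finite set of numbers $2^k\gamma\leq x_+e^{rH}$, where $k\geq0$ and $\gamma$ is a discontinuity point of $\varphi$. For $y\in\mathcal Y$, put $t_y=r^{-1}\log(y/\xi)$. Cells cross discontinuities of $\varphi$ only at these times, and almost surely no division occurs at any of them. Set

$$\mathcal G\varphi(x)=rx\varphi'(x)+x^\alpha\big(\varphi(x/2)-\varphi(x)\big).$$

Compensating the divisions cell by cell, and conditioning on $\xi$ in the case $\bullet={\rm det}$, gives

$$A^\bullet_t=\int_0^th_s^\bullet\,ds+\sum_{y\in\mathcal Y:\ 0<t_y\leq t}\xi\sum_k\pi_k^\bullet(t_y-)\,\Delta\varphi(2^{-k}y),\tag{4.1}$$

where

$$h^\bullet_s=\xi\sum_k\pi^\bullet_k(s)\,\mathcal G\varphi(2^{-k}\xi e^{rs}).$$

On $[0,H]$ all sizes are at most $x_+e^{rH}$. Hence $h^\bullet$ is bounded, and the number of cells is dominated by a Yule process uniformly in $\xi$. The variation of $Y^\bullet$ is at most $C(1+J_H)$, so Assumption 2.1 holds.

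**Lemma 4.1.** *Let $\theta\in(0,H)$, and suppose that $p$ is continuous at $x_y=ye^{-r\theta}$ for all $y\in\mathcal Y$. Then $\theta$ is regular for each of the three processes, with*

$$\sigma_\bullet^2=r\sum_{y\in\mathcal Y}x_y^3\,p(x_y)\;\mathbb E\Big[\Big(\sum_k\pi^\bullet_k(\theta)\,\Delta\varphi(2^{-k}y)\Big)^2\,\Big|\ \xi=x_y\Big].\tag{4.2}$$

*Proof.* The density of $t_y$ at $t$ is $rxp(x)$, where $x=ye^{-rt}$. Consider the branching chain in which a cell of generation $k$ splits at rate $2^{-k\alpha}$. Given $\xi=x$, the generations at time $t$ are distributed as in this chain at time $x^\alpha(e^{\alpha rt}-1)/(\alpha r)$. Their law is therefore continuous in $(x,t)$ in total variation. With (4.1), this gives (R1) and (4.2).

The differences between the times $t_y$ are deterministic and nonzero. For small $\delta$, the interval $I_\delta$ thus contains at most one of them. The event that it contains one depends only on $\xi$ and has probability $O(\delta)$. Since $h^\bullet$ and the jumps in (4.1) are bounded, $\mathbb ER_A(I_\delta)=O(\delta^2)$ and $W_A(I_\delta)$ is bounded. This proves (R2) and (R3).

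Finally, $\mathbb E[L(I_\delta)\mid\xi]\leq C\delta$. By Markov's inequality, the expectation in (R4) is $O(\delta^2/\varepsilon)$. $\square$

### 4.2 Comparison of the value functions

**Theorem 4.1.** *In the model of Section 2.4, suppose that $m$ has a peak at $\theta$ with curvature $a$, and that $p$ is continuous at the points $x_y$. Suppose also that $\liminf N/n$ exceeds the expected number of divisions of a family before $\theta$.*

1. *For each of the three problems,*
$$\mathbb V^\bullet_n=nm(\theta)+c_0\,\sigma_\bullet^{4/3}a^{-1/3}n^{1/3}+o(n^{1/3}),$$
*and $\sigma_{\rm det}\leq\sigma_{\rm pop}\leq\sigma_{\rm tag}$.*
2. *If $\varphi$ has exactly one discontinuity $\gamma$, and $p(2^k\gamma e^{-r\theta})>0$ for some $k\geq1$, then*
$$0<\sigma_{\rm det}<\sigma_{\rm pop}<\sigma_{\rm tag}.$$
*In particular, $\mathbb V_n^{\rm tag}-\mathbb V_n^{\rm pop}$ and $\mathbb V_n^{\rm pop}-\mathbb V_n^{\rm det}$ are both asymptotic to positive multiples of $n^{1/3}$.*
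3. *If $\varphi$ is continuous, then*
$$\mathbb V_n^\bullet=nm(\theta)+\frac{\operatorname{Var}(h_\theta^\bullet)}{4a}+o(1).$$

*Proof.* 1. The two substitutes jump no more often than the family, so case 1 of Assumption 3.2 holds for all three processes. The expansion follows from Theorem 3.1 and Lemma 4.1. The ordering follows from (4.2) and the conditional Jensen inequality.

2. For $y=2^k\gamma$, the inner sum in (4.2) has a single term. Put $\pi=\pi_k^{\rm pop}(\theta)$ and condition on $\xi=x_y$. Up to the factor $\Delta\varphi(\gamma)^2$, the expectation in (4.2) equals

$$(\mathbb E\pi)^2,\qquad\mathbb E\pi^2,\qquad\mathbb E\pi$$

for det, pop and tag, respectively. The variable $\pi$ lies in $[0,1]$. When $k\geq1$, it takes each of the values $0$ and $2^{-k}$ with positive probability. Hence $0<(\mathbb E\pi)^2<\mathbb E\pi^2<\mathbb E\pi$.

3. We drop the superscript. Now $A_t=\int_0^th_s\,ds$. Almost surely, no division occurs at $\theta$ and no cell is then at an exceptional point of $\varphi$. By bounded convergence, $t\mapsto h_t$ is continuous at $\theta$ in $L^2$.

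Redefine

$$G_n(s)=\sum_i\big(A^i_{\theta+s/\sqrt n}-A^i_\theta\big),\qquad Z_n=G_n-\mathbb EG_n.$$

The expected reward of $\tau$ is $nm(\theta)+\mathbb EG_n(\sqrt n(\tau-\theta))$, and (3.2) still holds. Since $h$ is bounded, Lemma 3.1 gives $\mathbb E\sup_{|s|\leq K}Z_n(s)^4\leq CK^4$. Summing over dyadic $K$ as in Lemma 3.2, we obtain

$$|Z_n(s)|\leq\Xi_n(1+|s|)^{4/3},$$

with $\Xi_n$ bounded in $L^4$. It follows that the near-maximizers of $G_n$ are tight. It also follows that $0\leq\sup G_n\leq C(1+\Xi_n^3)$, so $\sup G_n$ is uniformly integrable.

With $\zeta_n=n^{-1/2}\sum_i(h^i_\theta-\mathbb Eh_\theta)$, we have

$$\mathbb E\sup_{|s|\leq K}|Z_n(s)-s\zeta_n|\leq\int_{-K}^K\|h_{\theta+v/\sqrt n}-h_\theta\|_2\,dv\to0.$$

Thus $G_n(s)$ converges in law, uniformly on compact sets, to $s\zeta-as^2$. Here $\zeta$ is centred Gaussian with variance $\operatorname{Var}(h_\theta)$. Consequently $\mathbb E\sup G_n\to\mathbb E\zeta^2/(4a)$, which gives the upper bound.

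For the lower bound, use $\tau_{n,K}$ with $n^{-1/3}$ replaced by $n^{-1/2}$. For $u=\theta-K/\sqrt n$ and $|t-\theta|\leq K/\sqrt n$,

$$\mathbb E\operatorname{Var}(A_t\mid\mathcal F_u)\leq\mathbb E\Big(\int_u^t(h_v-h_u)\,dv\Big)^2=o(1/n).$$

So the last sum in (3.5) again tends to $0$. For small $\eta>0$, a fourth moment bound gives $\mathbb P(T_N\leq\theta+\eta)=O(n^{-2})$. The total reward is $O(n)$, so the constraint $T_N$ costs $o(1)$. Letting $n\to\infty$ and then $K\to\infty$ gives the lower bound. $\square$

In part 2, the quantity $\mathbb E\pi^2$ is the probability that two lineages, tagged independently within the same family, are both in generation $k$. One lineage thus gives the first term of the population value, and a pair of lineages gives the second. The next example shows that the hypotheses of part 2 can be met for every $\alpha$ and $r$.

**Example 4.1.** Let $\varphi=\mathbf 1_{(0,\gamma)}$, so that the reward is the discounted mass of the cells smaller than $\gamma$. Take $p(x)=1/(x\log2)$ on $[\gamma,2\gamma]$, and $H=r^{-1}\log2$.

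Consider the tagged cell in the branching chain from the proof of Lemma 4.1. Let $q_1(v)$ be the probability that it is in generation $1$ at time $v$, and $q_2(v)$ the probability that it is in a later generation. These are entire functions, with $q_1(v)=v+O(v^2)$ and $q_2(v)=O(v^2)$. Writing $v=(\gamma x)^\alpha(e^{\alpha rt}-1)/(\alpha r)$, we have

$$m(t)=\frac{\gamma}{\log2}\Big(\int_1^{2e^{-rt}}q_1(v)\,dx+\int_1^2q_2(v)\,dx\Big).$$

As $\gamma\to0$, the function $\gamma^{-1-\alpha}m$ converges in $C^2([0,H])$ to a positive multiple of

$$\big(e^{\alpha rt}-1\big)\big(e^{(\alpha+1)r(H-t)}-1\big).$$

This function vanishes at both endpoints, and its logarithm has a negative second derivative on $(0,H)$. It therefore has a unique nondegenerate interior maximum. The same is true of $m$ for all small $\gamma$.

Here $\mathcal Y=\{\gamma,2\gamma,4\gamma\}$. The density $p$ is continuous at the three points $x_y$ and positive at $2\gamma e^{-r\theta}$. Part 2 of Theorem 4.1 applies.

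Finally, Theorem 4.1 does not extend to all the bounded measurable rewards allowed in [3]. Let $\varphi=\mathbf 1_O$, where $O$ is open and dense in $(0,\infty)$. By finite intersection of dense open sets, there are arbitrarily small rational times $t$ at which every $\xi_ie^{rt}$ lies in $O$. Stopping at such a time shows that $\mathbb V_n^{\rm pop}=n\,\mathbb E\xi$. On the other hand, for every $k$,

$$\sup_tm(t)\leq x_+\big(\mathbb P(\Gamma_H>k)+2^{k+1}\|p\|_\infty\operatorname{Leb}(O)\big),$$

and this can be made arbitrarily small. Without a regularity assumption on the reward, even the first term of the expansion can therefore fail.

## References

1. A. D. Barbour. A note on the maximum size of a closed epidemic. *J. Roy. Statist. Soc. Ser. B* 37 (1975), 459–460.
2. H. Chernoff. Estimation of the mode. *Ann. Inst. Statist. Math.* 16 (1964), 31–41.
3. B. Cloez, B. de Saporta and M. Joubaud. Optimal stopping for measure-valued piecewise deterministic Markov processes. arXiv:1809.04824 (2018).
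4. H. E. Daniels. The maximum size of a closed epidemic. *Adv. Appl. Probab.* 6 (1974), 607–621.
5. H. E. Daniels and T. H. R. Skyrme. The maximum of a random walk whose mean path has a maximum. *Adv. Appl. Probab.* 17 (1985), 85–99.
6. M. H. A. Davis. *Markov Models and Optimization*. Chapman & Hall, 1993.
7. B. de Saporta, F. Dufour and K. Gonzalez. Numerical method for optimal stopping of piecewise deterministic Markov processes. *Ann. Appl. Probab.* 20 (2010), 1607–1637.
8. C. Dellacherie and P.-A. Meyer. *Probabilities and Potential B*. North-Holland, 1982.
9. M. Doumic, M. Hoffmann, N. Krell and L. Robert. Statistical estimation of a growth-fragmentation model observed on a genealogical tree. *Bernoulli* 21 (2015), 1760–1799.
10. N. Gast, B. Gaujal and J.-Y. Le Boudec. Mean field for Markov decision processes: from discrete to continuous optimization. *IEEE Trans. Automat. Control* 57 (2012), 2266–2280.
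11. P. Groeneboom. Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* 81 (1989), 79–109.
12. U. S. Gugerli. Optimal stopping of a piecewise-deterministic Markov process. *Stochastics* 19 (1986), 221–236.
13. J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.
14. S. Janson, G. Louchard and A. Martin-Löf. The maximum of Brownian motion with parabolic drift. *Electron. J. Probab.* 15 (2010), 1893–1929.
15. I. Kharroubi and A. Ocello. Optimal stopping of branching diffusion processes. arXiv:2401.12811 (2024).
16. J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.* 18 (1990), 191–219.
17. A. E. Kyprianou and J. C. Pardo. An optimal stopping problem for fragmentation processes. arXiv:1101.5035 (2011).
18. L. Magnino, Y. Zhu and M. Laurière. Learning to stop: deep learning for mean field optimal stopping. arXiv:2410.08850 (2024).
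19. D. Pollard. *Empirical Processes: Theory and Applications*. Institute of Mathematical Statistics, 1990.
20. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
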